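# When Does a Robot Never Come to Rest? Livelock under Decentralized Barrier Control in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized quadratic programs built from control barrier functions (CBFs) keep robots apart, but can leave them in deadlock. Analyses of deadlock describe where the robots may stop, and leave open whether they stop at all. We study this question for the controller analyzed by Grover, Liu and Sycara. The robots are planar single integrators with proportional nominal controls. Their initial positions are pairwise farther apart than the safety margin, and so are their goals. We say that a robot is in *livelock* if its position has no limit. We prove that 1) in a team of any size, a robot can be in livelock only if another robot converges exactly to its goal, 2) teams of at most three robots have no livelock, and 3) livelock nevertheless exists. For the last result we construct 57 specially placed goals such that, for any gains and suitable initial positions, one robot swings back and forth forever. If the gains exceed half the barrier rate, this happens for an open set of initial positions.

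## 1 Introduction

A common way to make a multirobot system safe is to let each robot filter its own go-to-goal command through a CBF-based quadratic program (CBF-QP) [3]. The filter prevents collisions but does not promise arrival. Grover, Liu and Sycara [1] studied the resulting deadlocks. They characterized deadlock as a balance of forces, proved that certain symmetric teams of two and three robots converge to it, and designed a maneuver to escape it.

They set aside a second possible failure, livelock, because their simulations showed no oscillation. There is reason to expect that none exists, since under this controller no robot ever moves away from its goal. That observation excludes periodic motion. It does not exclude a robot that wanders forever at a nearly constant distance from its goal. We therefore ask:

1. What has to happen for a robot never to come to rest?
2. Can it happen in the teams of two and three robots studied in [1]?
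3. Can it happen at all, and can it survive perturbations of the initial positions?

Section 3 recalls the controller and states our standing assumption that starts, and also goals, are separated by more than the safety margin. The analysis has three parts.

1. **Before Livelock** (Section 4). For any number of robots and any gains, each robot converges to a point unless another robot converges to its goal.
2. **Without Livelock** (Section 5). With at most three robots, every trajectory converges. No symmetry is assumed.
3. **During Livelock** (Section 6). The exception in the first result does occur. We build a team of 57 robots, with finely tuned goals, in which one robot oscillates forever.

Section 7 lists the questions that remain.

**Remark 1.** Each theorem is followed by an outline that divides it into lemmas. Complete proofs are in the appendix.

## 2 Prior Work

Two lines of work are relevant. One concerns the equilibria of safety filters, and the other concerns convergence of trajectories.

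### 2.1 Prior Work on Deadlock

Wang, Ames and Egerstedt [3] developed decentralized barrier certificates and identified their deadlocks. The duality analysis of these deadlocks is due to [1] for single integrators and [2] for double integrators. Jankovic and Santillo [4] compared how often several CBF policies stall. Reis, Aguiar and Tabuada [5] showed that barrier-based QPs can create stable undesired equilibria. These works do not decide whether a general multirobot trajectory has a limit.

### 2.2 Prior Work on Convergence and Oscillation

The closest results we know are those of Mestres, Chen, Dall'Anese and Cortés [6]. For a filter with one barrier and a two-dimensional state, they give conditions that exclude limit cycles and make bounded trajectories converge. They also exhibit a limit cycle in dimension three. Our state has dimension $2N$, so the Poincaré–Bendixson theorem is unavailable. Our system also has no limit cycles, so a counterexample needs another mechanism.

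Projection onto a convex safe region also underlies buffered Voronoi cells [7] and the navigation law of Arslan and Koditschek [8]. That such a projection makes progress toward the goal is standard, and we claim no novelty for Lemma 1. Descent alone does not give convergence, even for smooth gradient flows [10]. It does for analytic costs under an angle condition, by Łojasiewicz's method [9]. Lemma 2 plays the role of such a condition and identifies where it can fail.

Our construction borrows two ideas. Summing length constraints against an equilibrium stress comes from second-order rigidity theory [11]. Obtaining oscillation from three cyclic competitors follows May and Leonard [12].

## 3 Avoidance Control with CBFs: Review

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^2$, goal $g_i$ and dynamics $\dot p_i=u_i$. The controller of [1] has a safety margin $D_s$, a barrier rate $\gamma$ and proportional gains $k_{p_i}$, all positive. We measure length in units of $D_s$ and time in units of $2/\gamma$, and put $k_i=2k_{p_i}/\gamma$. Write

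$$a_{ij}=p_j-p_i,\qquad h_{ij}=|a_{ij}|^2-1,\qquad \hat u_i=k_i(g_i-p_i),\qquad r_i=|p_i-g_i|.$$

The controller is then

$$u_i=\arg\min_u\ |u-\hat u_i|^2\quad\text{subject to}\quad a_{ij}\cdot u\le \tfrac12h_{ij}\ \text{ for all } j\ne i.\tag{1}$$

A feasible $u_i$ is optimal exactly when it satisfies the KKT conditions

$$u_i=\hat u_i-\sum_{j\neq i}\lambda_{ij}a_{ij},\qquad \lambda_{ij}\ge0,\qquad \lambda_{ij}\left(a_{ij}\cdot u_i-\tfrac12h_{ij}\right)=0.\tag{2}$$

If the multipliers are not unique, we take those of least norm. In general $\lambda_{ij}\ne\lambda_{ji}$.

**Assumption 1.** For all $i\ne j$, we have $|p_i(0)-p_j(0)|>1$ and $|g_i-g_j|>1$.

Under this assumption the closed loop has a unique solution for all $t\ge0$, and every $h_{ij}$ stays positive (Appendix A.1). We say that two robots *touch* if their distance is $1$.

**Definition 1.** Robot $i$ is in *livelock* if $p_i(t)$ has no limit as $t\to\infty$.

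A robot in livelock travels an infinite distance. It approaches neither its goal nor any single deadlock position.

## 4 Before Livelock

In this section we find a necessary condition for livelock in a team of any size.

**Theorem 1 (Livelock needs an occupied goal).** *Let Assumption 1 hold, with any $N$ and any gains. If robot $i$ is in livelock, then $r_i(t)\to1$ and some other robot converges to $g_i$.*

*Outline.* Each robot approaches a circle about its goal (Lemma 1). It can travel an infinite distance near that circle only if a neighbor keeps standing directly in its way (Lemma 2). The blocking positions lie on a concentric circle, whereas the neighbor is confined near a circle with a different center. The concentric circle must therefore be a single point. See Appendix A.1.

**Lemma 1.** *Each $r_i$ is nonincreasing and has a limit $\rho_i$. The functions $|u_i|^2$ and $\lambda_{ij}h_{ij}$ are integrable on $[0,\infty)$.*

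**Intuition:** Standing still is always allowed, so a robot moves only if moving helps. In particular, there is no nonconstant periodic motion.

For $r_i>0$, define the *blocking point* of robot $i$ and its clearance by

$$B_i=p_i+\frac{g_i-p_i}{r_i},\qquad d_i=\min\Big\{1,\ \min_{j\ne i}|p_j-B_i|\Big\}.$$

**Lemma 2.** *Whenever $r_i>0$, we have $d_i|u_i|\le-2(k_ir_i+1)\dot r_i$. Hence, if $\rho_i>0$,*

$$\int_0^\infty d_i\,|\dot p_i|\,dt\le k_ir_i(0)^2+2r_i(0).\tag{3}$$

**Intuition:** Unless a neighbor sits squarely in the direction of the goal, a definite fraction of the robot's motion is progress. The bound does not depend on $N$.

**Takeaway:** A robot in livelock slides around a teammate that has stalled exactly on its goal.

## 5 Without Livelock

We next show that the teams simulated in [1] are too small for livelock.

**Theorem 2 (Small teams converge).** *If Assumption 1 holds and $N\le3$, then every robot converges, for any gains.*

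*Outline.* By Theorem 1, a robot in livelock slides around a stalled robot. Lemma 3 forces a third robot to press head-on against the stalled one. Lemma 1 then restricts the stalled robot's displacement so much that the sliding robot can eventually cross a certain arc in only one direction. See Appendix A.2.

**Lemma 3.** *Let $q$ be a limit point of a trajectory satisfying Assumption 1, with any $N$. For each $i$, at least one of the following holds:*

1. *$g_i-q_i$ is a nonnegative combination of the vectors $q_j-q_i$, over the robots $j$ that touch $i$ in $q$;*
2. *two robots touch $i$ from exactly opposite sides.*

**Intuition:** The first case is the force balance of [1], and includes arrival at the goal. The second allows for a robot that approaches a gap exactly as wide as itself.

**Takeaway:** For two or three robots, the absence of livelock reported in [1] holds for all starts and goals that satisfy Assumption 1.

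## 6 During Livelock

We now show that the exception in Theorem 1 cannot be removed.

**Theorem 3 (Livelock exists).** *There are 57 goals, pairwise more than $1$ apart, with the following properties.*

1. *For every choice of gains, there is an initial configuration satisfying Assumption 1 from which one robot is in livelock and the other 56 converge.*
2. *If every $k_i>1$, that is, $k_{p_i}>\gamma/2$, then such initial configurations include a nonempty open subset of $\mathbb R^{114}$.*

*Outline.* We arrange robots in three closed belts, each creeping toward a jam (Lemma 4). The advance of each belt slows the previous one (Lemma 5). As a result, the three remaining distances decay like $1/t$ while their ratios oscillate (Lemma 6). We derive this for prescribed active constraints, and then verify that (1) selects those constraints (Lemma 7). A robot $H$, driven by two of the belts, therefore approaches its limit from an oscillating direction. That limit is the goal of a last robot $O$. Since $1/t$ is not integrable, $O$ never settles (Lemma 8).

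### 6.1 The Construction

Let $e(\theta)$ be the unit vector at an angle of $\theta$ degrees. Each robot is given a *rest position* $\bar p_i$. Apart from $O$, there are two kinds of robots.

- A *post* has its rest position as its goal.
- A *follower* has two designated *leaders*, which it touches at rest.

For every follower $i$ except $H$, we call one leader the *front* and the other the *guide*. Their directions from $\bar p_i$ are the unit vectors $f_i$ and $\nu_i$. The *track* $\tau_i$ is the unit vector perpendicular to $\nu_i$ with $f_i\cdot\tau_i>0$.

Table 1 defines cell 0, which has 17 robots. In the tables, a robot's name also stands for its rest position. The formulas are exact and the decimals are rounded.

**Table 1.** Cell 0. The robots $R_0,\dots,R_9$ form its *belt*.

| Robot | Rest position | Coordinates | Front | Guide | Track |
|---|---|---|---|---|---|
| $P_\pm$ (posts) | $(\pm\cos5^\circ,0)$ | $(\pm0.996,\,0)$ | | | |
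| $P_5$ (post) | $(0,-2-\sin5^\circ)$ | $(0,\,-2.087)$ | | | |
| $P_G$ (post) | $(0,3-\sin5^\circ)$ | $(0,\,2.913)$ | | | |
| $R_0$ | $(0,1-\sin5^\circ)$ | $(0,\,0.913)$ | $R_1$ | $G$ | $e(0)$ |
| $R_1$ | $P_++e(90)$ | $(0.996,\,1)$ | $R_2$ | $P_+$ | $e(0)$ |
| $R_2$ | $P_++e(30)$ | $(1.862,\,0.5)$ | $R_3$ | $P_+$ | $e(-60)$ |
| $R_3$ | $P_++e(-30)$ | $(1.862,\,-0.5)$ | $R_4$ | $P_+$ | $e(-120)$ |
| $R_4$ | $P_++e(-90)$ | $(0.996,\,-1)$ | $R_5$ | $P_+$ | $e(180)$ |
| $R_5$ | $(0,-1-\sin5^\circ)$ | $(0,\,-1.087)$ | $R_6$ | $P_5$ | $e(180)$ |
| $R_6$ | $P_-+e(-90)$ | $(-0.996,\,-1)$ | $R_7$ | $P_-$ | $e(180)$ |
| $R_7$ | $P_-+e(-150)$ | $(-1.862,\,-0.5)$ | $R_8$ | $P_-$ | $e(120)$ |
| $R_8$ | $P_-+e(150)$ | $(-1.862,\,0.5)$ | $R_9$ | $P_-$ | $e(60)$ |
| $R_9$ | $P_-+e(90)$ | $(-0.996,\,1)$ | $R_0$ | $P_-$ | $e(0)$ |
| $G$ | $(0,2-\sin5^\circ)$ | $(0,\,1.913)$ | $L$ | $P_G$ | $e(0)$ |
| $L$ | $G+e(25)$ | $(0.906,\,2.335)$ | $R_3'$ | $P_L$ | $e(56)$ |
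| $P_L$ (post) | $L+e(-34)$ | $(1.735,\,1.776)$ | | | |

Let $\Phi$ be the rotation through $-120^\circ$ that carries $R_3$ to $L+e(45)$. Its center is approximately $(2.760,1.343)$. Cell $\ell$ is the image of cell 0 under $\Phi^\ell$, for $\ell\in\mathbb Z/3$. A prime denotes the corresponding robot of the next cell.

When the next belt advances at unit speed, $L$ keeps contact by moving at speed $\cos75^\circ/\cos11^\circ$. Then $G$ moves at speed

$$\kappa=\frac{\cos75^\circ\cos31^\circ}{\cos11^\circ\cos25^\circ}=0.249367\ldots$$

The angles were chosen to make $\kappa$ slightly less than $1/4$.

Six more robots are attached to cell 0 only.

**Table 2.** The remaining robots, with $\delta=0.05$ degrees.

| Robot | Rest position | Coordinates | Leaders |
|---|---|---|---|
| $U$ | $R_9+e(135)$ | $(-1.703,\,1.707)$ | front $R_9$, guide $P_U$, track $e(-65)$ |
| $P_U$ (post) | $U+e(205)$ | $(-2.610,\,1.284)$ | |
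| $H$ | upper point touching $U$ and $G$ | $(-0.913,\,2.320)$ | $U$ and $G$ |
| $O$ | $H+e(\theta_0)$ | $(-1.124,\,3.298)$ | |
| $Q_+$ (post) | $H+e(\theta_0+\delta)+e(\theta_0+45)$ | $(-1.965,\,3.840)$ | |
| $Q_-$ (post) | $H+e(\theta_0-\delta)+e(\theta_0-45)$ | $(-0.581,\,4.138)$ | |

To define $\theta_0$, write $\bar a_{ij}=\bar p_j-\bar p_i$. Let $W_0$ and $W_1$ be the velocities that belts 0 and 1 pass on to $H$:

$$\bar a_{HU}\cdot W_0=\tfrac{\cos45^\circ}{\cos20^\circ}\,\bar a_{HU}\cdot\tau_U,\qquad \bar a_{HG}\cdot W_1=\kappa\,\bar a_{HG}\cdot\tau_G,\qquad \bar a_{HG}\cdot W_0=\bar a_{HU}\cdot W_1=0.$$

Here $\bar a_{HU}\cdot\tau_U\approx0.222$ and $\bar a_{HG}\cdot\tau_G\approx0.913$. Solving gives $W_0\approx(-0.0771,-0.1728)$ and $W_1\approx(0.1584,-0.2041)$. We let $\theta_0\approx102.17$ be the direction of $-(W_0+W_1)$.

The rest positions do not overlap. Leaving out $O$ and the follower–leader pairs, the only distances below $1.2$ are the following, with the first three repeated in each cell:

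| Pair | $P_L,R_2'$ | $P_L,R_1$ | $L,P_G$ | $P_U,R_8$ | $H,P_G$ |
|---|---|---|---|---|---|
| Distance | 1.068 | 1.072 | 1.075 | 1.084 | 1.089 |

At rest, $O$ touches $H$, is slightly more than $1$ from $Q_\pm$, and is at least $1.18$ from every other robot.

It remains to assign goals. We set

$$g_O=\bar p_H.$$

A follower $i$ with leaders $j,j'$ receives the goal $\bar p_i+\Lambda_i(\bar a_{ij}+\bar a_{ij'})$. We choose the numbers $\Lambda_i>0$ successively, large enough that all 57 goals are pairwise more than $1$ apart.

### 6.2 Closed-Loop Analysis of the Belts

Let $z_i=p_i-\bar p_i$, and let $z\in\mathbb R^{112}$ collect these displacements for all robots except $O$. In the *follow system*, each post $P$ obeys $\dot z_P=-k_Pz_P$, and each follower satisfies its two leader constraints with equality:

$$(\bar a_{ij}+z_j-z_i)\cdot\dot z_i=\bar a_{ij}\cdot(z_j-z_i)+\tfrac12|z_j-z_i|^2.\tag{4}$$

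The two leader directions are independent. So near $z=0$ this is a smooth system $\dot z=F(z)$ with $F(0)=0$. Let $J=DF(0)$.

**Lemma 4.** *Zero is a semisimple eigenvalue of $J$ of multiplicity three, and all other eigenvalues have negative real part. The kernel has a basis $V^0,V^1,V^2$, in which the nonzero components of $V^\ell$ are:*

- *$\tau_i$ on each robot of belt $\ell$;*
- *$(\cos75^\circ/\cos11^\circ)\tau_L$ on $L$ and $\kappa\tau_G$ on $G$, in cell $\ell-1$;*
- *$(\cos45^\circ/\cos20^\circ)\tau_U$ on $U$ and $W_0$ on $H$, if $\ell=0$;*
- *$W_1$ on $H$, if $\ell=1$.*

**Intuition:** To first order, each belt can slide freely, and every other motion dies out exponentially.

Decompose $z=-\sum_\ell x_\ell V^\ell+v$, with $v$ in the stable subspace of $J$. Thus $x_\ell$ is the distance that belt $\ell$ has left to travel. On the stable subspace, fix an inner product, with norm $\|\cdot\|$, such that $\langle v,Jv\rangle\le-\alpha\|v\|^2$ for some $\alpha>0$.

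With $\zeta=\exp(2\pi\mathrm i/3)$, describe $x$ by its mean $S$ and its shape $w\in\mathbb C$:

$$x_\ell=S\big(1+2\operatorname{Re}(w\zeta^\ell)\big).$$

Define

$$\varepsilon=\tfrac{1-4\kappa}2,\qquad \mu=1+2\kappa,\qquad \Omega=\tfrac{\sqrt3}2(1-2\kappa),\qquad b=\bar\zeta-\kappa\zeta,$$

$$E(w)=|w|^2+\operatorname{Re}\Big(\tfrac{2\mathrm i\bar b}{3\Omega}w^3\Big).$$

For a small $S_0>0$, consider the open set

$$\mathcal U=\big\{z:\ 0<S<S_0,\ \ |w|<0.1,\ \ 0.0004<E(w)<0.0025,\ \ \|v\|<S,\ \ \|\dot v\|<S^{5/2}\big\},$$

where $\dot v$ means the stable component of $F(z)$. The threshold $S_0$ and the constants in $\mathcal O(\cdot)$ may depend on the gains.

**Lemma 5.** *Let $S_0$ be small and $\beta=\frac15\kappa\tan5^\circ$. At every point of $\overline{\mathcal U}$ with $S>0$, we have $0.018<|w|<0.056$, $v=\mathcal O(S^2)$, and*

$$\dot x_\ell=-\beta\,x_{\ell+1}(x_\ell-\kappa x_{\ell+1})+\mathcal O(S^{5/2}).\tag{5}$$

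**Intuition:** With $G$ at rest, the dent at $R_0$ and the bulge at $R_5$ cancel to second order, so the belt has no slack to that order. Its slack comes from $G$ deepening the dent, and the position of $G$ is set by the next belt.

**Lemma 6.** *For small $S_0$, the set $\mathcal U$ is forward invariant under the follow system. Along each trajectory in $\mathcal U$, the mean $S(t)$ lies between two positive multiples of $1/(1+t)$, and*

$$-0.6\,\beta S\le\tfrac{d}{dt}\arg w\le-0.3\,\beta S.\tag{6}$$

**Intuition:** Equal progress of the three belts is unstable for $\kappa<1/4$. They take turns being ahead, and the lead changes infinitely often.

### 6.3 Closed-Loop Analysis of the Last Robot

We now return to the actual controller (1).

**Lemma 7.** *There is an initial configuration satisfying Assumption 1 such that, under (1) and for all $t\ge0$:*

- *$z(t)$ lies in $\mathcal U$ and solves the follow system;*
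- *the direction of $p_O-p_H$ is within $3\delta$ of $\theta_0$;*
- *$O$ is at distance at least $1.1$ from every robot other than $H$ and $Q_\pm$.*

*Moreover, no limit point of $p_O$ touches both $\bar p_{Q_+}$ and $\bar p_{Q_-}$. If every $k_i>1$, the same holds for all nearby initial configurations.*

**Intuition:** Each follower presses against its two leaders and moves away from those that follow it. The posts $Q_\pm$ keep $O$ behind $H$, where it cannot obstruct $H$.

**Lemma 8.** *Along every trajectory in Lemma 7, robot $O$ is in livelock.*

**Intuition:** Robot $H$ is displaced from $g_O$ by about $1/t$, alternately to the left and to the right. So $O$ keeps trying to pass on alternate sides. The attempts become slower, but they also last proportionally longer.

Since $z(t)\to0$, Lemmas 7 and 8 prove Theorem 3.

**Takeaway:** A team can remain safe, with every distance to a goal nonincreasing, and still never come to rest.

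## 7 Conclusions

We asked whether planar robots under the decentralized CBF-QP of [1] must converge. For separated starts and separated goals, a robot can fail to converge only when a teammate converges exactly to its goal. No such failure occurs with at most three robots, and one does occur with 57.

The example has limitations. Its goals are finely tuned, and its oscillation is narrow and increasingly slow. It shows that no unconditional convergence theorem holds, but does not show that livelock is common. We do not know whether livelock can occur for a set of positive measure when starts and goals vary together. The smallest team that admits it, between 4 and 57, is also unknown. Finally, the proof of Lemma 2 uses the plane, so three dimensions and double integrators remain open.

## Appendix

### A.1 Results for Any Number of Robots

**Well-posedness and proof of Lemma 1.** Where all $h_{ij}>0$, the control $u=0$ is strictly feasible. Two active normals of one robot cannot be opposite, since both have positive inner product with $u_i$. They cannot have the same direction either, because $(d^2-1)/(2d)$ is strictly increasing in the distance $d$. Hence every set of active normals has locally constant rank.

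A smooth, strongly convex program with a strictly feasible point and this constant rank property has a locally Lipschitz solution map [13, Section 3]. So the closed loop has unique local solutions. Adding the two constraints of a pair gives $\dot h_{ij}\ge-2h_{ij}$. By (2),

$$-\frac{d}{dt}\frac{k_ir_i^2}{2}=\hat u_i\cdot u_i=|u_i|^2+\tfrac12\sum_j\lambda_{ij}h_{ij}.\tag{7}$$

Thus solutions are bounded, keep $h_{ij}>0$, and exist for all $t\ge0$. Integrating (7) proves Lemma 1. Equation (7) also gives $|u_i|\le|\hat u_i|$, so speeds are bounded. ∎

**Proof of Lemma 2.** Assume $u_i\ne0$, and let $\phi$ be the angle between $u_i$ and $\hat u_i$. By (7),

$$\phi<\pi/2,\qquad -\dot r_i=|u_i|\cos\phi,\qquad |u_i|\le k_ir_i\cos\phi.$$

It suffices to show that $d_i\le2(k_ir_i+1)\cos\phi$. This is clear if $\phi=0$.

Otherwise, measure polar angles from $u_i$, oriented so that $\hat u_i$ has angle $\phi$. Then $\hat u_i-u_i$ has angle in $(\phi,\pi/2]$. Every active $a_{ij}$ has angle in $(-\pi/2,\pi/2)$, because $a_{ij}\cdot u_i>0$. The sector of angles $(-\pi/2,\phi]$ is convex, so by (2) some active $a_{ij}$ has angle in $(\phi,\pi/2)$.

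The angle between this $a_{ij}$ and $\hat u_i$ is at most $\pi/2-\phi\le\frac\pi2\cos\phi$. Also, $|a_{ij}|^2-1=2a_{ij}\cdot u_i$ gives $|a_{ij}|-1\le2|u_i|$. Therefore

$$|p_j-B_i|\le(2k_ir_i+\pi/2)\cos\phi.$$

This proves the pointwise bound, and integration gives (3). ∎

**Proof of Theorem 1.** Suppose $p_i$ has no limit. Then $\rho_i>0$. The limit set of $p_i$ is connected, has more than one point, and lies on the circle of radius $\rho_i$ about $g_i$. So it contains an arc $I$.

Fix $q\in I$ and a small disc about $q$. At arbitrarily late times, the robot comes arbitrarily close to $q$ and then leaves the disc. It therefore travels an infinite distance inside the disc. By (3), there are times $t_n\to\infty$ with $p_i(t_n)\to q$ and $d_i(t_n)\to0$. Hence some robot $j\ne i$ has the limit point

$$B(q)=g_i+(1-1/\rho_i)(q-g_i),$$

and so $|B(q)-g_j|=\rho_j$.

If $\rho_i\ne1$, the points $B(q)$ fill an arc of a circle of positive radius about $g_i$. Each circle about another goal contains at most two of them, which is a contradiction. Thus every robot in livelock has $\rho_i=1$.

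It follows that $B(q)=g_i$ is a limit point of some robot $j\neq i$. Since $\rho_j=|g_i-g_j|>1$, robot $j$ is not in livelock. Hence it converges to $g_i$. ∎

### A.2 Results for Two and Three Robots

**Proof of Lemma 3.** Suppose both alternatives fail. The cone generated by the contact vectors $q_j-q_i$ omits $g_i-q_i$ and has no two opposite generators. Being planar, it therefore contains no line. So there is a vector $u$ with $u\cdot(g_i-q_i)>0$ and $u\cdot(q_j-q_i)<0$ for all contacts.

A small fixed multiple of $u$ is feasible in (1) at every safe configuration near $q$. There it is closer to $\hat u_i$ than $0$ is, by a fixed amount. So $|u_i|$ is bounded away from zero near $q$. Since speeds are bounded, the trajectory spends infinite time near $q$. This contradicts Lemma 1. ∎

**Proof of Theorem 2.** Suppose a robot $O$ is in livelock, and put $g_O=0$. By Theorem 1, the limit set of $p_O$ contains an arc $I$ of the unit circle, and another robot $H$ has position $y(t)\to0$.

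*Step 1: the limit geometry.* A third robot $A$, if present, converges by Theorem 1, because neither $O$ nor $H$ converges to $g_A$. It must be present, with limit $q_A$ on the unit circle. Otherwise Lemma 3 would make $g_H$ a positive multiple of every $q\in I$.

Shrink $I$ to a closed arc on which $|q-q_A|>1$ and $q$ is neither parallel nor perpendicular to $q_A$. Apply Lemma 3 to $A$ and to $H$. Since $|g_A|>1$, we obtain

$$g_A=-\Lambda q_A\ \text{ with }\Lambda>1,\qquad g_H=\alpha_1(q)q_A+\alpha_2(q)q\ \text{ with }\alpha_1,\alpha_2\ge0.$$

The coefficient $\alpha_1$ vanishes for at most one $q$. Shrink $I$ again so that $\alpha_1$ is bounded away from zero.

*Step 2: the gaps are integrable.* Let $n=p_O/r_O$, and let $m$ be $n$ rotated by $90^\circ$. Let $T$ be the set of sufficiently late times at which $n\in I$. All estimates below are on $T$, and $C$ denotes a constant.

The gap $h_{OA}$ is bounded away from zero, so $\lambda_{OA}$ and $\lambda_{AO}$ are integrable over $T$. For $X\in\{O,A\}$, equation (2) gives

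$$k_X\le|\hat u_X|\le|u_X|+C(\lambda_{XH}+\lambda_{OA}+\lambda_{AO}).$$

Multiply by $h_{XH}$, which tends to zero, and use $|u_X|h_{XH}\le|u_X|^2+h_{XH}^2$. By Lemma 1, the function $f=h_{OH}+h_{AH}$ is integrable over $T$.

*Step 3: the displacement of $H$ is one-sided.* Lemma 1 gives $r_O\ge1$, $r_H\ge|g_H|$ and $r_A\ge1+\Lambda$. Expand $h_{OH}=|r_On-y|^2-1$ and $r_H^2=|y-g_H|^2$, and use $r_A\le|p_A-y|+|y+\Lambda q_A|$. This yields

$$y\cdot n\ge-f,\qquad y\cdot g_H\le|y|^2,\qquad y\cdot q_A\ge-f-|y|^2.$$

With $g_H=\alpha_1(n)q_A+\alpha_2(n)n$, these imply $|y\cdot q_A|\le C(f+|y|^2)$. The vectors $q_A$ and $n$ are uniformly independent and $y\to0$, so

$$|y\cdot q_A|\le Cf+o(1)|y\cdot n|.$$

Write $m=c_1n+c_2q_A$. The coefficient $c_1=-(q_A\cdot n)/(q_A\cdot m)$ is bounded away from zero and has a constant sign $\sigma$. Since $y\cdot n\ge-f$, we conclude that $\sigma\,y\cdot m\ge-Cf$.

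*Step 4: contradiction.* Let $\theta$ be the polar angle of $p_O$. By (2),

$$r_O\dot\theta=-\lambda_{OH}\,m\cdot y-\lambda_{OA}\,m\cdot p_A,\qquad \lambda_{OH}\le C(1+\lambda_{OA}).$$

Hence $\sigma\dot\theta\le C(f+\lambda_{OA})$, which is integrable over $T$. So $n$ crosses the middle third of $I$ in direction $\sigma$ only finitely often. But $n$ returns near both ends of $I$ at arbitrarily late times. It cannot go around the other way, because $A$ blocks the direction $q_A$. This is a contradiction. ∎

### A.3 Results for the Livelock Example

**Proof of Lemma 4.** The linearization of (4) is $\bar a_{ij}\cdot\dot z_i=\bar a_{ij}\cdot(z_j-z_i)$. For a follower $i\ne H$, write $z_i=s_i\tau_i+y_i\nu_i$.

If its guide is a post $P$, then $\dot y_i=-y_i+\nu_i\cdot z_P$. The remaining case is $\dot y_{R_0}=-y_{R_0}+y_G$, because $\nu_{R_0}=\nu_G$. So the posts and the $y_i$ form a closed, triangular, stable subsystem. Modulo these variables, a follower with front $j$ satisfies

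$$\dot s_i=-s_i+\frac{f_i\cdot\tau_j}{f_i\cdot\tau_i}\,s_j.$$

On a belt the fraction equals $1$, since both inner products are $\cos30^\circ$ or both are $\cos5^\circ$. For $L$, $G$ and $U$ it equals $\cos75^\circ/\cos11^\circ$, $\cos31^\circ/\cos25^\circ$ and $\cos45^\circ/\cos20^\circ$.

Order the remaining variables as belts, $L$, $G$, $U$, $H$. Then $J$ is block triangular. Each belt contributes a cyclic shift minus the identity, with eigenvalues $\exp(2\pi\mathrm in/10)-1$ for $0\le n\le9$. The blocks of $L,G,U,H$ are minus the identity. This gives the spectrum, and setting the derivatives to zero gives the vectors $V^\ell$. ∎

**Proof of Lemma 5.** We have $\Omega\approx0.434$ and $|b|\approx1.145$, so the cubic coefficient of $E$ has modulus less than $2$. For $|w|\le0.1$,

$$0.8|w|^2\le E(w)\le1.2|w|^2.\tag{8}$$

This gives $0.018<|w|<0.056$, and hence $0.88S<x_\ell<1.12S$.

Since $z=\mathcal O(S)$, we have $\dot x=\mathcal O(S^2)$ and $\dot v=Jv+\mathcal O(S^2)$. The bound on $\dot v$ therefore gives $v=\mathcal O(S^2)$. In summary,

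$$z=-\sum_\ell x_\ell V^\ell+\mathcal O(S^2),\qquad \dot z=-\sum_\ell\dot x_\ell V^\ell+\mathcal O(S^{5/2}).\tag{9}$$

The $V^\ell$ vanish on posts, so every post has $z_P=-\dot z_P/k_P=\mathcal O(S^{5/2})$.

Fix a cell $\ell$, put $\sigma=\tan5^\circ$, and assign the following symmetric weights to its follower–leader pairs. Unlisted pairs have weight zero.

| Pairs | $\omega_{ij}$ | $\lvert z_j-z_i\rvert^2$ up to $\mathcal O(S^3)$ |
|---|---|---|
| $R_1R_2,\ R_2R_3,\ R_3R_4,\ R_6R_7,\ R_7R_8,\ R_8R_9$ | $2/\sqrt3$ | $x_\ell^2$ |
| $R_9R_0,\ R_0R_1,\ R_4R_5,\ R_5R_6$ | $1/\cos5^\circ$ | $0$ |
| $R_2P_+,\ R_3P_+,\ R_7P_-,\ R_8P_-$ | $-2/\sqrt3$ | $x_\ell^2$ |
| $R_1P_+,\ R_9P_-$ | $-1/\sqrt3-\sigma$ | $x_\ell^2$ |
| $R_4P_+,\ R_6P_-$ | $-1/\sqrt3+\sigma$ | $x_\ell^2$ |
| $R_5P_5$ | $2\sigma$ | $x_\ell^2$ |
| $R_0G$ | $-2\sigma$ | $(x_\ell-\kappa x_{\ell+1})^2$ |
| $GP_G$ | $-2\sigma$ | $\kappa^2x_{\ell+1}^2$ |

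At every follower, $\sum_j\omega_{ij}\bar a_{ij}=0$. At $R_2$ and $R_3$, this holds because the two belt directions sum to the direction of $P_+$. At $G$, the two directions are opposite. In the coordinates of Table 1, the sums at four other robots are

$$\begin{aligned}
R_1:&\quad (1,-\tfrac1{\sqrt3})+(-1,-\sigma)+(0,\tfrac1{\sqrt3}+\sigma),\\
R_4:&\quad (1,\tfrac1{\sqrt3})+(-1,-\sigma)+(0,\sigma-\tfrac1{\sqrt3}),\\
R_0,\ R_5:&\quad (1,\sigma)+(-1,\sigma)+(0,-2\sigma).
\end{aligned}$$

The cases $R_6,\dots,R_9$ are mirror images.

Multiply (4) by $\omega_{ij}$ and sum over the pairs. On the left, (9) shows that each of the ten belt pairs contributes $-\dot x_\ell$ and each guide pair contributes zero, up to $\mathcal O(S^{5/2})$. On the right, the linear terms cancel except at posts, where they are $\mathcal O(S^{5/2})$. Among the quadratic terms, the multiples of $1/\sqrt3$ cancel. What remains is

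$$-10\dot x_\ell=\sigma\big[x_\ell^2-(x_\ell-\kappa x_{\ell+1})^2-\kappa^2x_{\ell+1}^2\big]+\mathcal O(S^{5/2}),$$

which is (5). ∎

**Proof of Lemma 6.** Put $Z=Sw$, so that $x_\ell=S+Z\zeta^\ell+\bar Z\zeta^{-\ell}$. Comparing Fourier coefficients in (5) gives, up to $\mathcal O(S^{5/2})$,

$$\dot S=-\beta\big[(1-\kappa)S^2-\mu|Z|^2\big],\qquad \dot Z=-\beta\big[(1+(1-2\kappa)\zeta)SZ+b\bar Z^2\big].$$

Hence

$$\dot S=-\beta S^2\big[1-\kappa-\mu|w|^2+\mathcal O(S^{1/2})\big],\tag{10}$$

$$\dot w=\beta S\big[(\varepsilon-\mu|w|^2)w-\mathrm i\Omega w-b\bar w^2+\mathcal O(S^{1/2})\big].\tag{11}$$

We check that no condition defining $\mathcal U$ can be the first to fail. By (10), $S$ decreases and cannot vanish in finite time. By Lemma 5, the conditions $|w|<0.1$ and $\|v\|<S$ remain strict.

The field $-\mathrm i\Omega w-b\bar w^2$ conserves $E$: along it, the two terms of $E$ have derivatives $-2\operatorname{Re}(\bar bw^3)$ and $2\operatorname{Re}(\bar bw^3)$. Therefore

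$$\dot E=\beta S\big[(\varepsilon-\mu|w|^2)(3E-|w|^2)+\mathcal O(S^{1/2})\big].$$

Here $3E-|w|^2\ge1.4|w|^2$ by (8), and $\varepsilon/\mu\approx0.00084$. At $E=0.0004$ we have $|w|^2\le0.0005$, so $\dot E>0$. At $E=0.0025$ we have $|w|^2>0.002$, so $\dot E<0$.

Finally, differentiating the follow system gives $\ddot v=J\dot v+\mathcal O(|z||\dot z|)=J\dot v+\mathcal O(S^3)$. Where $\|\dot v\|=S^{5/2}$,

$$\tfrac d{dt}\big(\|\dot v\|-S^{5/2}\big)\le-\alpha S^{5/2}+\mathcal O(S^3)<0.$$

So $\mathcal U$ is forward invariant. The decay of $S$ follows from (10). Inequality (6) follows from (11), since $|bw|<0.065$. ∎

**Proof of Lemma 7.** By (5) and $0.88S<x_\ell<1.12S$, we have on $\mathcal U$

$$-\dot x_\ell\ge0.5\,\beta S^2,\qquad x_\ell-2\kappa x_{\ell+1}\ge0.3\,S.\tag{12}$$

*Step 1: a pocket for $O$.* The point $\bar p_H+e(\theta)$ is at distance less than $1$ from $\bar p_{Q_\pm}$ exactly when $\theta$ lies strictly between $\theta_0\pm\delta$ and $\theta_0\pm45$. This includes $\theta_0\pm2\delta$. At $\theta_0$, both distances exceed $1$.

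Choose a small $\eta>0$ such that these strict inequalities survive displacements of size $2\eta$. Then choose $S_0$ so small that $|z|<\eta/4$ on $\mathcal U$. Define

$$\mathcal K=\{\bar p_H+re(\theta):\ |r-1|<\eta,\ \ |\theta-\theta_0|<2\delta\}.$$

While $z\in\mathcal U$, robot $O$ cannot leave $\mathcal K$. Lemma 1 excludes the outer boundary, safety with $H$ excludes the inner one, and safety with $Q_\pm$ excludes the sides.

For small $\eta$, membership in $\mathcal K$ gives the second and third claims of the lemma. A point of $\overline{\mathcal K}$ equidistant from $\bar p_{Q_+}$ and $\bar p_{Q_-}$ has $\theta=\theta_0$, so it touches neither.

*Step 2: followers choose $F$.* Consider a safe configuration with $z\in\mathcal U$ and $p_O\in\mathcal K$, and let $i$ be a follower. The velocity $F_i(z)$ satisfies both leader constraints with equality. By the choice of $g_i$, the vector $\hat u_i-F_i$ is a positive combination of the two leader normals when $S_0$ is small. So $u_i=F_i$ by (2), provided $F_i$ satisfies the other constraints.

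Constraints with robots that do not touch $i$ at rest hold because $F_i$ is small. Three cases remain, and in each we show $a_{ij}\cdot F_i<0$.

(a) Robot $i$ is the front of $j$, or a leader of $j=H$. Then $\bar a_{ij}\cdot\tau_i<0$. By (9) and (12), $F_i$ is a positive multiple of $\tau_i$ of order $S^2$, up to $\mathcal O(S^{5/2})$.

(b) $i=H$ and $j=O$. Here $F_H=-\dot x_0W_0-\dot x_1W_1+\mathcal O(S^{5/2})$, while $e(\theta_0)\cdot W_0\approx-0.153$ and $e(\theta_0)\cdot W_1\approx-0.233$.

(c) $i=G$ and $j=R_0$, in cell $\ell$. By (9),

$$a_{GR_0}+a_{GP_G}=z_{R_0}+z_{P_G}-2z_G=-(x_\ell-2\kappa x_{\ell+1})\tau_G+\mathcal O(S^2),$$

and $F_G=-\kappa\dot x_{\ell+1}\tau_G+\mathcal O(S^{5/2})$. By (12), the inner product of these two vectors is negative. Since $a_{GP_G}\cdot F_G=\frac12h_{GP_G}\ge0$, it follows that $a_{GR_0}\cdot F_G<0$.

*Step 3: a strictly safe start.* Take the vector with component $\nu_i$ on each follower $i\ne H$ and zero elsewhere, and let $\xi$ be its stable component. By Lemma 4, $\xi$ vanishes on posts and $\nu_i\cdot\xi_i=1$.

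Set $S=S_0/2$ and $w=0.03$. Since $J$ is invertible on the stable subspace, the implicit function theorem gives $v=\mathcal O(S^2)$ with $\dot v=S^{11/4}\xi$. The resulting $z$ lies in $\mathcal U$ and has every post at its goal.

By (4), $h_{ij}=2a_{ij}\cdot F_i$ for every follower–leader pair. If $j$ is the guide of $i$, this equals $2S^{11/4}+\mathcal O(S^3)>0$. For the other leaders it is positive by (9) and (12). Place $O$ at $\bar p_H+(1+\eta/2)e(\theta_0)$. All remaining pairs are more than $1$ apart, so Assumption 1 holds.

*Step 4: posts use their nominal controls.* From this start, every post stays at its goal by Lemma 1. Now suppose that every $k_P>1$, and perturb the start. Let $M$ bound all inter-robot distances along trajectories from nearby starts.

The constraint of any robot $i$ with a post $P$ gives $\dot h_{iP}\ge-h_{iP}-2M|u_P|$. As long as $P$ uses its nominal control, $|u_P|=k_Pr_P(0)\exp(-k_Pt)$. Hence

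$$h_{iP}(t)\ge \exp(-t)\Big(h_{iP}(0)-\frac{2Mk_Pr_P(0)}{k_P-1}\Big)>2M|\hat u_P(t)|,$$

provided $r_P(0)$ is small enough. So the nominal control stays strictly feasible for all time.

In either case, Steps 2 and 4 show that $z$ solves the follow system as long as $(z,p_O)\in\mathcal U\times\mathcal K$. By Lemma 6 and Step 1, there is no first exit time from this set. ∎

**Proof of Lemma 8.** Suppose that $p_O$ converges. Let $\theta$ be the polar angle of $p_O-p_H$, now in radians, so that $\theta$ also converges. Let $m$ be the unit vector obtained by rotating the direction of $p_O-p_H$ through $90^\circ$.

Since $g_O=\bar p_H$ and $m\cdot a_{OH}=0$, equation (2) gives

$$|a_{OH}|\,\dot\theta=-k_O\,m\cdot z_H-\sum_{j\ne O,H}\lambda_{Oj}\,m\cdot a_{Oj}-m\cdot u_H.\tag{13}$$

The last term is $\mathcal O(S^2)$ and is integrable by Lemma 6. By Lemma 1, $\lambda_{Oj}$ is integrable for every $j$ that does not touch $O$ in the limit. By Lemma 7, this covers every term of the sum except at most one of those for $Q_\pm$. Also, $m\cdot a_{OQ_+}>0>m\cdot a_{OQ_-}$.

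Let $m_0=e(\theta_0+90)$. Then $m_0\cdot W_0=-m_0\cdot W_1=\chi\approx0.1118$. By (9), $|z_H|\le0.51S$, and by Lemma 7, $|m-m_0|<0.0027$. Hence, at late times,

$$\big|-m\cdot z_H-\chi(x_0-x_1)\big|\le0.0014\,S,\qquad x_0-x_1=2S\operatorname{Re}\big((1-\zeta)w\big).$$

Suppose first that $O$ does not touch $Q_+$ in the limit. Since $\int_0^\infty S\,dt=\infty$, inequality (6) gives infinitely many disjoint time intervals on which $\arg((1-\zeta)w)$ runs from $\pi/3$ to $-\pi/3$, modulo $2\pi$. On each of them,

$$\int S\,dt\ge3/\beta,\qquad x_0-x_1\ge\sqrt3\,|w|S\ge0.031\,S,\qquad -m\cdot z_H\ge0.002\,S.$$

The contribution of $Q_-$ to (13) is nonnegative, and $1\le|a_{OH}|\le2$. So $\theta$ increases on each interval by at least $0.003\,k_O/\beta-o(1)$. This contradicts its convergence.

If instead $O$ does not touch $Q_-$ in the limit, use the intervals on which the same argument runs from $4\pi/3$ to $2\pi/3$. All signs reverse, and $\theta$ decreases by at least the same amount on each. This is again a contradiction. ∎
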